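\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Exp}{{\mathbb E}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\begin{document}

\title{A Sharp Littlewood--Offord Inequality for Pseudo-Boolean Functions of Bounded Fourier Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Write a function $f:\{-1,1\}^n\rightarrow\mathbb{R}$ as a multilinear polynomial. Its Fourier width is the largest number of terms that contain one variable. Gutin and Yeo showed that the width can take the place of the degree in bounds on the moments of $f(\x)$, where $\x$ is uniformly random. We ask whether small width also prevents $f(\x)$ from concentrating on one value. Let $p(m,\rho)$ be the supremum of $\Prob(f(\x)=s)$ over all reals $s$ and all $f$, of any degree, with width at most $\rho$ and at least $m$ non-constant terms. We prove that $p(m,\rho)$ equals $\min\{1,\rho/\sqrt m\}$ up to absolute constant factors, and that for fixed $\rho$ and $m\rightarrow\infty$,
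$$p(m,\rho)=(1+o(1))\,2^{\lfloor\log_2\rho\rfloor}\sqrt{\frac{2}{\pi m}}.$$
For $\rho=1$ this is the asymptotic form of the Erd\H{o}s--Littlewood--Offord theorem. The main tool is a bound on the characteristic function of $f(\x)$ that holds at every frequency and does not involve the degree. It also shows that $f(\x)$ takes any given value with probability at most the return probability of a lazy random walk whose steps are the non-constant Fourier coefficients of $f$, each used with probability $(128\rho)^{-2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The distribution of a {\em pseudo-Boolean function} $f:\{-1,1\}^n\rightarrow\mathbb{R}$ at a random point is studied in the theory of algorithms (cf.\ \cite{GutYeo}), complexity theory (cf.\ \cite{RazVio}), coding theory (cf.\ \cite{LinSam}) and random matrix theory (cf.\ \cite{CosTaoVu}). We write the Fourier expansion of $f$ as
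\begin{equation}\label{eq:f}
f(x)=a_\emptyset+\sum_{I\in\F}a_I\chi_I(x),\qquad \chi_I(x)=\prod_{j\in I}x_j,
\end{equation}
where $\F$ is a family of non-empty subsets of $[n]=\{1,\ldots,n\}$ and $a_I\ne0$ for $I\in\F$. The {\em degree} of $f$ is the largest size of a member of $\F$. The {\em (Fourier) width} of $f$ is the largest number of members of $\F$ with a common element. Throughout, $\x$ is uniformly distributed on $\{-1,1\}^n$, and $m$ and $\rho$ are positive integers.

Gutin and Yeo \cite{GutYeo} regarded degree and width as dual parameters and proved versions of the Hypercontractive Inequality in which only the width appears. For instance, $\Exp[f(\x)^4]\le(2\rho+1)\Exp[f(\x)^2]^2$ if $f$ has width $\rho$. Such results, like the tail bounds for read-$\rho$ families in \cite{GLSS}, limit how far $f(\x)$ can spread.

Bounds in the opposite direction begin with Littlewood and Offord \cite{LitOff}. Erd\H{o}s \cite{Erdos} proved that if $f$ has degree one and $|\F|=m$, then for every $s$,
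\begin{equation}\label{eq:erdos}
\Prob(f(\x)=s)\le 2^{-m}\binom{m}{\lfloor m/2\rfloor}=(1+o(1))\sqrt{\frac{2}{\pi m}}.
\end{equation}
Extensions of (\ref{eq:erdos}) to bounded degree were obtained in \cite{CosTaoVu,RazVio,MekNguVu,KwaSau}. The optimal order for each fixed degree was found recently. Grebennikov \cite{Greb}, presenting an argument that he credits to GPT-6 Pro, gives the bound $O(2^d\sqrt{d/r})$ for functions of degree $d$ that have $r$ terms of degree $d$ on pairwise disjoint sets of variables.

We ask whether (\ref{eq:erdos}) extends to bounded width, with no assumption on the degree. We have not found this question in the literature. The bound just quoted gives nothing if the degree exceeds $\log_2m$ or if every two terms share a variable. Both can happen in width two: take a variable for each edge of a complete graph and, for each vertex, the product of the edges at that vertex. The fourth moment inequality above gives only $\Prob(f(\x)=s)\le1-\Omega(1/\rho)$. Also, the bound on the width has to be used for every variable. Indeed, $(1+x_1)(x_2+\cdots+x_n)$ vanishes with probability at least $1/2$, although all its variables but one appear in just two terms.

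The closest result without a degree assumption that we know of is due to Linial and Samorodnitsky \cite{LinSam}. Answering a question of Ben-Or, they showed that in a binary linear code of length $m$ and rate $R>1/2$, at most a $C_R/\sqrt m$ fraction of the words have the same weight. In our terms, this concerns functions whose coefficients all equal $1$ and for which $\F$ has rank $Rm$ over $\mathbb{F}_2$. A function of width $\rho$ may have arbitrary coefficients and rank $O(m/\rho)$.

Let $p(m,\rho)$ be the supremum of $\Prob(f(\x)=s)$ over all $s\in\mathbb{R}$ and all $f$ of width at most $\rho$ with $|\F|\ge m$. Theorem \ref{thm:LO} below shows that for all $m$ and $\rho$,
$$\frac1{11}\min\Big\{1,\frac{\rho}{\sqrt m}\Big\}\le p(m,\rho)\le\frac{57\rho}{\sqrt m}.$$
Theorem \ref{thm:sharp} finds the best constant for each fixed $\rho$: as $m\rightarrow\infty$, $p(m,\rho)$ is asymptotic to $2^{\lfloor\log_2\rho\rfloor}$ times the bound in (\ref{eq:erdos}). Thus the constant changes only when $\rho$ reaches a power of two. We also prove a version for intervals when $m$ coefficients have absolute value at least one (Theorem \ref{thm:ball}), a comparison with lazy random walks (Corollary \ref{cor:lazy}), and a stronger bound for distinct coefficients (Corollary \ref{cor:distinct}). Section \ref{sec:app} applies these results to codes spanned by words of small weight and to the problem {\sc MaxLin-AA} considered in \cite{GutYeo}.

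All our upper bounds rest on Theorem \ref{thm:exp}, which estimates $|\Exp e^{\im f(\x)}|$ by a product with one factor for each term of $f$. Its proof passes to a Gowers norm \cite{Gowers} of order $\log_2\rho+O(1)$. Viola and Wigderson \cite{VioWig} used the fact that Gowers norms are multiplicative over functions of disjoint sets of variables. We show that, at this order, nearly the same product bounds the norm even though the terms overlap. The reason is that each random derivative deletes about half of the terms, as in the isolation method of Valiant and Vazirani \cite{ValVaz}, and the few surviving terms interact weakly.

\section{Exponential Sum Inequality}\label{sec:exp}

We identify subsets of $[n]$ with vectors of $\mathbb{F}_2^n$, so that $I+J$ is the symmetric difference of $I$ and $J$. Let $A$ be a finite vector space over $\mathbb{F}_2$, let $\y_1,\ldots,\y_n$ be independent and uniform in $A$, and put $\y_I=\sum_{j\in I}\y_j$. The average over $a\in A$ is denoted by $\Exp_a$.

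The following lemma is proved by an induction on ratios of partition functions, of the kind familiar from the Lov\'asz Local Lemma and the theory of lattice gases (cf.\ \cite{ScoSok}). Related non-vanishing results, whose hypotheses depend on the number of variables in a term, are due to Barvinok and Regts \cite{BarReg}. We avoid this dependence by conditioning on sums $\y_J$ and charging each new condition to a single variable.

\begin{lemma}\label{lem:weak}
Let $\G$ be a family of non-empty subsets of $[n]$ such that each $j\in[n]$ lies in at most $\rho$ of them, and let $0\le\delta\le1/(8\rho)$. For $J\in\G$, let $g_J:A\rightarrow\mathbb{C}$ satisfy $|g_J|\le1$ and $\Exp_a|g_J(a)-1|\le\delta$. Put $X=\prod_{J\in\G}g_J(\y_J)$. Then for every non-empty $I\subseteq[n]$ with $I\notin\G$ and every $a\in A$,
$$\big|\Exp[X\mid\y_I=a]-\Exp X\big|\le8\rho\delta\,|\Exp X|.$$
\end{lemma}
\begin{proof}
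For $\cH\subseteq\G$, let $Z(\cH)=\Exp\prod_{J\in\cH}g_J(\y_J)$. For a subspace $W$ of $\mathbb{F}_2^n$ and a linear map $\alpha:W\rightarrow A$, let $Z(\cH\mid\alpha)$ be the same expectation conditioned on the event that $\y_w=\alpha(w)$ for all $w\in W$. This event has probability $|A|^{-\dim W}$. Call $T\subseteq[n]$ a {\em pivot set} of $W$ if $w\mapsto w\cap T$ is a bijection from $W$ to the set of subsets of $T$. Let $\cH_T$ consist of the members of $\cH$ disjoint from $T$. We need two facts about a pivot set $T$ of $W$.

(a) $Z(\cH_T\mid\alpha)=Z(\cH_T)$. Indeed, $W$ has a basis $(w_j)_{j\in T}$ with $w_j\cap T=\{j\}$. Given $(\y_j)_{j\notin T}$, the sums $\y_{w_j}$ are independent and uniform. So $(\y_w)_{w\in W}$ is independent of $(\y_j)_{j\notin T}$.

(b) If $J\notin W$, then $\y_J$ is uniform and independent of $(\y_w)_{w\in W}$, and the span of $W$ and $J$ has a pivot set of the form $T\cup\{j\}$. For the last claim, take $w\in W$ with $w\cap T=J\cap T$ and any $j\in J+w$.

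Let $\beta=(1-2\delta)^{-1}$. Then $\beta-1\ge2\delta$ and $\beta^{2\rho}\le(1-4\rho\delta)^{-1}\le2$. We prove the following three statements simultaneously by induction on $|\cH|$. In the last two, $W$ and $\alpha$ are arbitrary, $T$ is any pivot set of $W$, and $r=|\cH\setminus\cH_T|$.
\begin{align}
|Z(\cH')|&\le\beta^{|\cH\setminus\cH'|}|Z(\cH)|&&\mbox{for all }\cH'\subseteq\cH,\label{eq:i1}\\
|Z(\cH\mid\alpha)|&\le\beta^r|Z(\cH_T)|,\label{eq:i2}\\
|Z(\cH\mid\alpha)-Z(\cH_T)|&\le(\beta^r-1)|Z(\cH_T)|&&\mbox{if }\cH\cap W=\emptyset.\label{eq:i3}
\end{align}
They are trivial for $\cH=\emptyset$, so let $\cH\ne\emptyset$.

We begin with (\ref{eq:i2}) and (\ref{eq:i3}). For $r=0$ they follow from (a). Otherwise, choose $J\in\cH$ meeting $T$ and put $\cH'=\cH\setminus\{J\}$, so that $\cH'_T=\cH_T$. If $J\in W$, then $Z(\cH\mid\alpha)=g_J(\alpha(J))Z(\cH'\mid\alpha)$. In this case (\ref{eq:i2}) follows by induction from $|g_J|\le1$, and (\ref{eq:i3}) is vacuous.

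Suppose that $J\notin W$. Let $\alpha_a$ be the linear extension of $\alpha$ to the span of $W$ and $J$ with $\alpha_a(J)=a$, and let $T'=T\cup\{j\}$ be a pivot set of this span. By (b),
$$Z(\cH\mid\alpha)-Z(\cH'\mid\alpha)=\Exp_a\big[(g_J(a)-1)Z(\cH'\mid\alpha_a)\big].$$
At most $r-1+\rho$ members of $\cH'$ meet $T'$, and $\cH'_{T'}$ is obtained from $\cH_T$ by deleting at most $\rho$ members. Hence, by (\ref{eq:i2}) for $\cH'$ and (\ref{eq:i1}) for $\cH_T$, both of which are smaller than $\cH$,
$$|Z(\cH'\mid\alpha_a)|\le\beta^{r-1+\rho}|Z(\cH'_{T'})|\le\beta^{r-1+2\rho}|Z(\cH_T)|\le2\beta^{r-1}|Z(\cH_T)|.$$
Therefore,
$$|Z(\cH\mid\alpha)-Z(\cH'\mid\alpha)|\le2\delta\beta^{r-1}|Z(\cH_T)|\le(\beta^r-\beta^{r-1})|Z(\cH_T)|.$$
Together with (\ref{eq:i2}) and (\ref{eq:i3}) for $\cH'$, this gives (\ref{eq:i2}) and (\ref{eq:i3}) for $\cH$.

By induction, it suffices to prove (\ref{eq:i1}) for $\cH'=\cH\setminus\{J\}$, where $J$ is any member of $\cH$. Take $W=\{\emptyset,J\}$ and $T=\{j\}$ with $j\in J$. Conditioning on $\y_J$ and using (\ref{eq:i2}) and (\ref{eq:i1}) for $\cH'$, we get
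$$|Z(\cH)-Z(\cH')|\le\delta\beta^\rho|Z(\cH'_T)|\le\delta\beta^{2\rho}|Z(\cH')|\le2\delta|Z(\cH')|.$$
Thus $|Z(\cH')|\le\beta|Z(\cH)|$, and the induction is complete.

Finally, take $W=\{\emptyset,I\}$ and $T=\{j\}$ with $j\in I$. As $\G\cap W=\emptyset$, (\ref{eq:i3}) shows that every $\Exp[X\mid\y_I=a]$ is within $(\beta^\rho-1)|Z(\G_T)|$ of $Z(\G_T)$. The same then holds for their average $\Exp X$. By (\ref{eq:i1}),
$$\big|\Exp[X\mid\y_I=a]-\Exp X\big|\le2(\beta^\rho-1)\beta^\rho|\Exp X|=2\beta^{2\rho}(1-\beta^{-\rho})|\Exp X|.$$
It remains to note that $\beta^{2\rho}\le2$ and $1-\beta^{-\rho}\le2\rho\delta$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $f$ have width at most $\rho$ and let $K\ge16\rho$ be a power of two. Then
$$\big|\Exp e^{\im f(\x)}\big|\le\exp\Big(-\Big(1-\frac{16\rho}{K}\Big)\sum_{I\in\F}\frac{1-\cos(Ka_I)}{K^2}\Big).$$
\end{theorem}
\begin{proof}
Let $K=2^k$ and let $\x,\mathbf{v}^1,\ldots,\mathbf{v}^k$ be independent and uniform in $\{-1,1\}^n$. Points of $\{-1,1\}^n$ are multiplied coordinatewise. For $0\le l\le k$, put
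$$\F_l=\{I\in\F:\ \chi_I(\mathbf{v}^1)=\cdots=\chi_I(\mathbf{v}^l)=-1\},\qquad f_l(x)=2^l\sum_{I\in\F_l}a_I\chi_I(x),$$
and let $R_l=\Exp e^{\im f_l(\x)}$, the expectation being over all $k+1$ points. For $l<k$ we have $f_l(x)-f_l(x\mathbf{v}^{l+1})=f_{l+1}(x)$. Since $\x$ and $\x\mathbf{v}^{l+1}$ are independent, the Cauchy--Schwarz inequality gives
$$|R_l|^2\le\Exp_{\mathbf{v}^1,\ldots,\mathbf{v}^l}\big|\Exp_\x e^{\im f_l(\x)}\big|^2=R_{l+1}.$$
Hence $|\Exp e^{\im f(\x)}|^K\le R_k$.

Let $A=\mathbb{F}_2^{k+1}$, and let $\y_j\in A$ record $(\x_j,\mathbf{v}^1_j,\ldots,\mathbf{v}^k_j)$, with $0$ standing for $1$ and $1$ for $-1$. Define $g_I:A\rightarrow\mathbb{C}$ by $g_I(0,1,\ldots,1)=e^{\im Ka_I}$, $g_I(1,1,\ldots,1)=e^{-\im Ka_I}$, and $g_I=1$ elsewhere. Then $R_k=\Exp\prod_{I\in\F}g_I(\y_I)$. With $c_I=|e^{\im Ka_I}-1|\le2$, we have
$$\Exp_a|g_I(a)-1|=\frac{c_I}{K},\qquad\Exp_a[g_I(a)-1]=-\frac{1-\cos(Ka_I)}{K}=-\frac{c_I^2}{2K}.$$

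List $\F$ as $I_1,I_2,\ldots$ in non-decreasing order of $c_I$, and let $X_j=\prod_{l\le j}g_{I_l}(\y_{I_l})$, with $X_0=1$. Fix $j\ge1$ and write $I=I_j$. Then
$$\Exp X_j-\Exp X_{j-1}=\Exp_a\big[(g_I(a)-1)\,\Exp[X_{j-1}\mid\y_I=a]\big].$$
By the choice of the order, Lemma \ref{lem:weak} applies to $\G=\{I_1,\ldots,I_{j-1}\}$ with $\delta=c_I/K\le1/(8\rho)$. It yields
$$\Big|\Exp X_j-\Big(1-\frac{c_I^2}{2K}\Big)\Exp X_{j-1}\Big|\le8\rho\delta^2|\Exp X_{j-1}|=\frac{16\rho}{K}\cdot\frac{c_I^2}{2K}\,|\Exp X_{j-1}|.$$
Consequently,
$$|\Exp X_j|\le\exp\Big(-\Big(1-\frac{16\rho}K\Big)\frac{1-\cos(Ka_I)}{K}\Big)|\Exp X_{j-1}|.$$
Applying this for every $j$ bounds $R_k$, and taking the $K$th root completes the proof.
\end{proof}

The following example will show the sharpness of most of our results. For $D=2^k\ge2$ and $N\ge1$, let
\begin{equation}\label{eq:B}
B_{D,N}(x)=\sum_{b=1}^N\Big(\prod_{j=1}^k(1+x_{b,j})-1\Big).
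\end{equation}
Up to its constant term, one summand is an extremal function in \cite{GutYeo}. Such sums were used in \cite{MekNguVu} to show that Littlewood--Offord bounds must depend exponentially on the degree. The function $B_{D,N}$ has width $\rho=D/2$ and $m=N(D-1)$ terms, all with coefficient $1$. Moreover, $B_{D,N}(\x)=DY-N$, where $Y$ is binomial with parameters $N$ and $1/D$. Thus
\begin{equation}\label{eq:Bchar}
\big|\Exp e^{\im tB_{D,N}(\x)}\big|^2=\Big(1-\frac{2(D-1)(1-\cos Dt)}{D^2}\Big)^N.
\end{equation}
This equals $1$ at $t=2\pi/D$, so no inequality of the form in Theorem \ref{thm:exp}, with a positive factor in front of the sum, holds with $K<D$. For $D\ge4$ it is at least $e^{-O(m/\rho^2)}$ for every $t$, so the factor $K^{-2}$ has the right order when $K=\Theta(\rho)$.

\section{Littlewood--Offord Inequality}\label{sec:LO}

Let $\varphi(t)=\Exp e^{\im tf(\x)}$. In this section $K$ is the power of two with $32\rho\le K<64\rho$. If $f$ has width at most $\rho$, then Theorem \ref{thm:exp} applied to $tf$ gives
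\begin{equation}\label{eq:phi}
|\varphi(t)|\le\prod_{I\in\F}\exp\Big(-\frac{1-\cos(Kta_I)}{2K^2}\Big)\qquad\mbox{for all }t\in\mathbb{R}.
\end{equation}
From here we follow the Fourier method of Esseen \cite{Esseen} and Hal\'asz \cite{Halasz}. For $u>0$, let $M(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(1-\cos\theta)}d\theta$. The inequality $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$ and Laplace's method give, respectively,
\begin{equation}\label{eq:M}
M(u)\le\sqrt{\frac{\pi}{8u}}\qquad\mbox{and}\qquad M(u)=\frac{1+o(1)}{\sqrt{2\pi u}}\quad(u\rightarrow\infty).
\end{equation}

When bounding $\max_s\Prob(f(\x)=s)$, we may assume that $a_\emptyset=0$ and that all $a_I$ are integers. To see this, take a $\mathbb{Q}$-linear map from the rational span of the $a_I$ to $\mathbb{Q}$ which vanishes on none of the finitely many non-zero numbers $\sum_{I\in\F}\epsilon_Ia_I$ with $\epsilon_I\in\{-1,0,1\}$. Apply it to the coefficients and clear denominators. Exactly the same sums $\sum\epsilon_Ia_I$ vanish before and after this change. In particular, $\F$ and the level sets of $f$ are unchanged, and distinct coefficients remain distinct. For integer coefficients, Fourier inversion gives
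\begin{equation}\label{eq:inv}
\Prob(f(\x)=s)\le\Exp|\varphi(\bt)|,
\end{equation}
where $\bt$ is uniform on $\mathbb{R}/2\pi\mathbb{Z}$. Note that $a\bt$ is also uniform for every non-zero integer $a$.

\begin{theorem}\label{thm:LO}
For all $m$ and $\rho$ we have $\frac1{11}\min\{1,\rho/\sqrt m\}\le p(m,\rho)\le57\rho/\sqrt m$.
\end{theorem}
\begin{proof}
For the upper bound, keep $m$ of the factors in (\ref{eq:phi}). By (\ref{eq:inv}), H\"older's inequality and (\ref{eq:M}),
$$\Prob(f(\x)=s)\le M\Big(\frac{m}{2K^2}\Big)\le\frac{\sqrt\pi K}{2\sqrt m}\le\frac{57\rho}{\sqrt m}.$$

For the lower bound, let $D$ be the power of two with $\rho<D\le2\rho$, and let $N=\lceil m/(D-1)\rceil$. Then $B_{D,N}$ has width at most $\rho$, at least $m$ terms, mean zero and variance at most $m+D$. By Chebyshev's inequality, $|B_{D,N}(\x)|\le2\sqrt{m+D}$ with probability at least $3/4$. All values of $B_{D,N}$ are congruent modulo $D$, so at most $1+4\sqrt{m+D}/D\le4(1+\sqrt m/\rho)$ of them lie in this range. One of them therefore has probability at least $\frac3{32}\min\{1,\rho/\sqrt m\}$.
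\end{proof}

\begin{theorem}\label{thm:ball}
Let $f$ have width at most $\rho$, and suppose that $|a_I|\ge1$ for at least $m$ sets $I\in\F$. Then for all $s\in\mathbb{R}$ and $L\ge0$,
$$\Prob(|f(\x)-s|\le L)\le\frac{9(L+64\rho)}{\sqrt m}.$$
\end{theorem}
\begin{proof}
Let $\tau=\pi/K$. The function
$$z\mapsto\frac1\tau\int_{-\tau}^{\tau}\Big(1-\frac{|t|}\tau\Big)e^{\im tz}dt=\Big(\frac{\sin(\tau z/2)}{\tau z/2}\Big)^2$$
is non-negative on $\mathbb{R}$ and is at least $4/\pi^2$ for $|z|\le K$. Hence
$$\Prob(|f(\x)-s|\le K)\le\frac{\pi^2}{2}\cdot\frac1\tau\int_0^\tau|\varphi(t)|dt.$$
Let $u=m/(2K^2)$. If $|a|\ge1$, then
$$\frac1\tau\int_0^\tau e^{-u(1-\cos Kta)}dt=\frac1{\pi|a|}\int_0^{\pi|a|}e^{-u(1-\cos\theta)}d\theta\le\frac{\lceil|a|\rceil}{|a|}M(u)\le2M(u).$$
Keep $m$ factors with $|a_I|\ge1$ in (\ref{eq:phi}) and apply H\"older's inequality. This gives $\Prob(|f(\x)-s|\le K)\le\pi^2M(u)\le9K/\sqrt m$ for every $s$. An interval of length $2L$ is covered by at most $1+L/K$ intervals of length $2K$, and the theorem follows.
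\end{proof}

Up to constant factors, neither summand in this bound can be reduced. This is shown by $x_1+\cdots+x_m$ for $L$ and by $B_{D,N}$ for $\rho$.

The next corollary reduces the problem for any prescribed coefficients to one about independent summands, for which there is an extensive theory (see \cite[Chapter 7]{TaoVu}).

\begin{corollary}\label{cor:lazy}
Let $f$ have width at most $\rho$ and let $\mu=(128\rho)^{-2}$. Let $\xi_I$, $I\in\F$, be independent random variables, each equal to $1$, $-1$ and $0$ with probabilities $\mu/2$, $\mu/2$ and $1-\mu$. Then for every $s$,
$$\Prob(f(\x)=s)\le\Prob\Big(\sum_{I\in\F}a_I\xi_I=0\Big).$$
\end{corollary}
\begin{proof}
The reduction to integer coefficients does not change the right-hand side. We have $e^{-z}\le1-z/2$ for $0\le z\le1$, and $\mu\le1/(4K^2)$. So (\ref{eq:phi}) and (\ref{eq:inv}) give
$$\Prob(f(\x)=s)\le\Exp\prod_{I\in\F}\big(1-\mu+\mu\cos(K\bt a_I)\big)=\Prob\Big(K\sum_{I\in\F}a_I\xi_I=0\Big).\qedhere$$
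\end{proof}

S\'ark\"ozy and Szemer\'edi \cite{SarSze} improved (\ref{eq:erdos}) to $O(m^{-3/2})$ for distinct coefficients. Hal\'asz's proof \cite{Halasz} of their result now carries over to bounded width.

\begin{corollary}\label{cor:distinct}
There are absolute constants $C,c>0$ with the following property. If $f$ has width at most $\rho$ and the coefficients $a_I$, $I\in\F$, take at least $m$ different values, then for every $s$,
$$\Prob(f(\x)=s)\le C\rho\,m^{-3/2}+e^{-cm/\rho^2}.$$
\end{corollary}
\begin{proof}
We may assume that $m>4$ and that the coefficients are integers. Let $a_1,\ldots,a_m$ be different coefficients, let $S(t)=\sum_{j=1}^m(1-\cos ta_j)$, and let $E_r=\{t\in\mathbb{R}/2\pi\mathbb{Z}:S(t)\le r\}$. Denote the uniform probability measure on the circle by $\lambda$. The variable $S(\bt)$ has mean $m$, and it has variance at most $m$ because each absolute value occurs at most twice among the $a_j$. So $\lambda(E_{m/2})\le4/m<1$.

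The function $\sqrt{2S(t)}$ is the Euclidean norm of $(e^{\im ta_j}-1)_{j\le m}$ and hence is subadditive. Thus, for $0<r\le m/2$, the sum of $\lfloor\sqrt{m/(2r)}\rfloor\ge\sqrt{m/(8r)}$ copies of $E_r$ lies in $E_{m/2}$. Non-empty compact subsets $E,E'$ of the circle satisfy $\lambda(E+E')\ge\min\{1,\lambda(E)+\lambda(E')\}$ \cite{Kneser}. It follows that $\lambda(E_r)\le12\sqrt r\,m^{-3/2}$. By the proof of Corollary \ref{cor:lazy},
$$\Prob(f(\x)=s)\le\Exp e^{-\mu S(\bt)}=\int_0^\infty\mu e^{-\mu r}\lambda(E_r)dr\le12\mu^{-1/2}m^{-3/2}+e^{-\mu m/2}.\qedhere$$
\end{proof}

The term $\rho m^{-3/2}$ has the right order. In the $b$th summand of (\ref{eq:B}), give the term indexed by $I\subseteq[k]$ the coefficient $D(b-1)+\sum_{j\in I}2^{j-1}$. We get $m=N(D-1)$ distinct positive coefficients smaller than $2m$. Since $\sum_{I\ni j}\chi_I(x)=x_j\prod_{l\ne j}(1+x_l)$, all values of the new function are multiples of $\rho=D/2$. Its variance is at most $4m^3$, so some value has probability $\Omega(\rho m^{-3/2})$.

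\section{Asymptotically Sharp Inequality}\label{sec:sharp}

In this section $D=2^{\lfloor\log_2\rho\rfloor+1}$ is the least power of two greater than $\rho$. For large $K$, each factor in Theorem \ref{thm:exp} has almost the right shape near its maxima. However, it has $K$ maxima on the circle, while (\ref{eq:Bchar}) has only $D$. The next lemma removes the extra ones.

\begin{lemma}\label{lem:period}
Let $\rho\ge2$ and $\eta,\gamma>0$. There is a positive integer $b=b(\rho,\eta,\gamma)$ such that $|\Exp e^{\im f(\x)}|\le\gamma$ whenever $f$ has width at most $\rho$ and $1-\cos(Da_I)\ge\eta$ for at least $b$ sets $I\in\F$.
\end{lemma}
\begin{proof}
We may assume that $\eta\le2$. Write $D=2^{l+1}$ and note that $D\ge4$. Call $I\in\F$ {\em useful} if $1-\cos(Da_I)\ge\eta$.

Consider a useful $I$ and fix $j\in I$. Let $T_I$ consist of $j$ and one element of $I+J$ for every $J\in\F\setminus\{I\}$ containing $j$. Then $|T_I|\le\rho$. Say that $V\subseteq T_I$ {\em separates} $J$ if $|V\cap(I+J)|$ is odd. We claim that there are $V_0,\ldots,V_l\subseteq T_I$ such that each $J\in(\F\cup\{\emptyset\})\setminus\{I\}$ is separated by one of them.

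The set $V_0=\{j\}$ leaves at most $\rho-1$ sets $J$ unseparated, and $T_I$ meets $I+J$ for each of them. Suppose that $q\ge1$ sets remain at some stage. A uniformly random $V\subseteq T_I$ separates $q/2$ of them on average, and $V=\emptyset$ separates none. So some $V$ leaves $q'<q/2$ of them, that is, $q'+1\le(q+1)/2$. Initially $q+1\le\rho<2^{l+1}$, so no set remains after $l$ such steps. This proves the claim.

For $z=(z_0,\ldots,z_l)\in\mathbb{F}_2^{l+1}$, let $h_I(z)\in\{-1,1\}^n$ equal $-1$ exactly on the set $\sum_rz_rV_r$. Each map $z\mapsto\chi_J(h_I(z))$ is a character of $\mathbb{F}_2^{l+1}$. By the claim, $\sigma(z)=\chi_I(h_I(z))$ is non-trivial and differs from the characters given by the other members of $\F$.

Let $g$ be a sum of some terms of $f$, including $a_I\chi_I$. Fix $x\in\{-1,1\}^n$ and $S\subseteq[n]$, and put
$$u(z)=\chi_S(h_I(z))\,e^{\im g(xh_I(z))}.$$
By orthogonality, $\sum_z\sigma(z)=0$ and $\sum_z\sigma(z)g(xh_I(z))=\pm Da_I$. Also $\prod_z\chi_S(h_I(z))=1$, since the number of negative factors is $0$ or $D/2$, which is even. Therefore $\prod_z(u(z)/\omega)^{\sigma(z)}=e^{\pm\im Da_I}$ whenever $|\omega|=1$. Choose such an $\omega$ with $\Exp_zu(z)=\omega|\Exp_zu(z)|$. Then
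$$\sqrt{2\eta}\le|e^{\im Da_I}-1|\le\sum_z|u(z)-\omega|\le D\sqrt{2-2|\Exp_zu(z)|},$$
and so
\begin{equation}\label{eq:gap}
|\Exp_zu(z)|\le1-\eta/D^2.
\end{equation}

We now combine many of these estimates. Let ${\cal N}_I$ be the family of members of $\F$ that meet $T_I$. Then $I\in{\cal N}_I$ and $|{\cal N}_I|\le\rho^2$, so the useful sets give at least $b/\rho^2$ different families ${\cal N}_I$. Choose $q\ge1$ with $2^{\rho^2}(1-\eta/D^2)^q\le\gamma$. By the sunflower lemma of Erd\H{o}s and Rado \cite{ErdRad}, if $b$ is large enough in terms of $\rho$ and $q$, then some $q+\rho^2$ of these families have all pairwise intersections equal to the same family $\cal Y$. Since $|{\cal Y}|\le\rho^2$, we obtain useful sets $I_1,\ldots,I_q\notin{\cal Y}$ such that ${\cal Y}\subseteq{\cal N}_{I_r}$ for all $r$ and the families ${\cal N}_{I_r}\setminus{\cal Y}$ are pairwise disjoint.

Write $f=f_{\cal Y}+g_0+g_1+\cdots+g_q$. Here $f_{\cal Y}$ consists of the terms indexed by $\cal Y$, $g_r$ consists of the terms indexed by ${\cal N}_{I_r}\setminus{\cal Y}$ for $r\ge1$, and $g_0$ is the rest. Since $e^{\im a\chi_J}=\cos a+\im\chi_J\sin a$, the function $e^{\im f_{\cal Y}}$ is a linear combination of at most $2^{\rho^2}$ characters $\chi_S$ with coefficients of modulus at most one.

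Fix $S$. In $\Exp[\chi_S(\x)e^{\im(g_0+\cdots+g_q)(\x)}]$, we may replace $\x$ by $\x h_{I_1}(\mathbf{z}^1)\cdots h_{I_q}(\mathbf{z}^q)$, where the $\mathbf{z}^r$ are uniform and independent of each other and of $\x$. Multiplication by $h_{I_r}(z)$ does not affect $g_{r'}$ for $r'\ne r$. Hence, given $\x$, the expectation is a number of modulus one times a product of $q$ averages of the form (\ref{eq:gap}). Summing over $S$, we get $|\Exp e^{\im f(\x)}|\le2^{\rho^2}(1-\eta/D^2)^q\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every fixed $\rho$, as $m\rightarrow\infty$,
$$p(m,\rho)=(1+o(1))\frac{D}{\sqrt{2\pi m}}=(1+o(1))\,2^{\lfloor\log_2\rho\rfloor}\sqrt{\frac2{\pi m}}.$$
\end{theorem}
\begin{proof}
For the lower bound, take $B_{D,N}$ with $N=\lceil m/(D-1)\rceil$. By the de Moivre--Laplace theorem, its most likely value has probability $(1+o(1))D/\sqrt{2\pi N(D-1)}$.

We turn to the upper bound. If $\rho=1$, then the $\chi_I(\x)$, $I\in\F$, are independent signs and (\ref{eq:erdos}) applies. So let $\rho\ge2$. Fix $\varepsilon\in(0,1)$ and a power of two $K\ge16\rho/\varepsilon$. Let $U$ be the set of points of $\mathbb{R}/2\pi\mathbb{Z}$ at distance more than $\pi/K$ from all multiples of $2\pi/D$. For $\theta\in U$ we have $1-\cos D\theta\ge\eta$, where $\eta=1-\cos(\pi D/K)>0$. Let $b$ be given by Lemma \ref{lem:period} for this $\eta$ and $\gamma=(\varepsilon/K)^{1/\varepsilon}$.

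Let $f$ have integer coefficients, width at most $\rho$ and $|\F|=m$. Let $\nu(t)$ be the number of $I\in\F$ with $ta_I\in U$. Then
$$|\varphi(t)|^\varepsilon\le\varepsilon/K+e^{\varepsilon-\varepsilon\nu(t)/b}.$$
Indeed, if $\nu(t)\ge b$ this follows from Lemma \ref{lem:period} applied to $tf$, and otherwise the last summand exceeds one. By Theorem \ref{thm:exp},
$$|\varphi(t)|^{1-\varepsilon}\le\prod_{I\in\F}\psi(ta_I),\qquad\mbox{where }\ \psi(\theta)=\exp\Big(-(1-\varepsilon)^2\,\frac{1-\cos K\theta}{K^2}\Big).$$
Multiply these two inequalities and note that $e^{-\varepsilon\nu(t)/b}=\prod_{I\in\F}e^{-\varepsilon1_U(ta_I)/b}$. By (\ref{eq:inv}) and H\"older's inequality,
$$\Prob(f(\x)=s)\le\frac\varepsilon K\,\Exp[\psi(\bt)^m]+e^\varepsilon\,\Exp\big[\psi(\bt)^me^{-\varepsilon m1_U(\bt)/b}\big].$$
The complement of $U$ consists of $D$ disjoint arcs, each a full period of $\psi$. It therefore contributes exactly a $D/K$ fraction of $\Exp[\psi(\bt)^m]=M((1-\varepsilon)^2m/K^2)$. Hence
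$$\Prob(f(\x)=s)\le\Big(\frac{\varepsilon+e^\varepsilon D}{K}+e^{\varepsilon-\varepsilon m/b}\Big)M\Big(\frac{(1-\varepsilon)^2m}{K^2}\Big).$$
The right-hand side decreases with $m$, so it bounds $p(m,\rho)$. As $K$ and $b$ do not depend on $m$, (\ref{eq:M}) gives
$$\limsup_{m\rightarrow\infty}\sqrt{2\pi m}\;p(m,\rho)\le\frac{\varepsilon+e^\varepsilon D}{1-\varepsilon}.$$
Letting $\varepsilon\rightarrow0$ completes the proof.
\end{proof}

Theorem \ref{thm:exp} has the right rate of decay, and Lemma \ref{lem:period} has the right period. We expect that both can be achieved at once.

\begin{conjecture}\label{conj}
There is an absolute constant $c>0$ such that every $f$ of width at most $\rho$ satisfies $|\Exp e^{\im f(\x)}|\le\exp\big(-cD^{-2}\sum_{I\in\F}(1-\cos Da_I)\big)$.
\end{conjecture}

\section{Applications of Theorems \ref{thm:exp}--\ref{thm:sharp}}\label{sec:app}

A binary linear code is {\em projective} if the columns of a matrix whose rows span it are non-zero and distinct. The following result complements the theorem of Linial and Samorodnitsky \cite{LinSam}. It assumes a sparse spanning set in place of rate above $1/2$, and it applies to all cosets of the code.

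\begin{corollary}\label{cor:code}
Let $\cal C$ be a projective binary linear code of length $m$ spanned by words of weight at most $\rho$. Let $z\in\mathbb{F}_2^m$, and let $\Delta$ be the Hamming distance from $z$ to a uniformly random word of $\cal C$. Then for every integer $r$ and every odd $q\ge3$,
$$\Prob(\Delta=r)\le p(m,\rho)\le\frac{57\rho}{\sqrt m},\qquad\Big|\Prob(\Delta\equiv r\bmod q)-\frac1q\Big|\le\exp\Big(-\frac{m}{1024\rho^2q^2}\Big).$$
\end{corollary}
\begin{proof}
Take the spanning words as the rows of a matrix, and let $I_j$ be the support of its $j$th column. The function $f=\sum_{j=1}^m(-1)^{z_j}\chi_{I_j}$ has $m$ non-constant terms and width at most $\rho$, and $f(\x)$ has the same distribution as $m-2\Delta$. The first claim now follows from Theorem \ref{thm:LO}.

Since $q$ is odd, $\Delta\equiv r$ is equivalent to $m-2\Delta\equiv m-2r$ modulo $q$. By Fourier inversion modulo $q$, the deviation in the second claim is at most $\max_{0<h<q}|\varphi(2\pi h/q)|$. Let $K$ be as in (\ref{eq:phi}). It is a power of two, so $q$ does not divide $Kh$, and $1-\cos(2\pi Kh/q)\ge8/q^2$. The claim follows from (\ref{eq:phi}) and $K<64\rho$.
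\end{proof}

The function $B_{D,N}$ corresponds to a direct sum of $N$ simplex codes. By Theorem \ref{thm:sharp}, for fixed $\rho$ these codes asymptotically maximize the fraction of words of one weight among the codes in Corollary \ref{cor:code}. By (\ref{eq:Bchar}) with $t=2\pi/3$, they also show that the exponent $m/\rho^2$ has the right order for $q=3$.

Now consider {\sc MaxLin-AA}, to which the inequality of \cite{GutYeo} was applied. An instance consists of a positive integer $k$ and $m$ equations $\chi_{I_j}(x)=b_j$, where the sets $I_j$ are non-empty and distinct, $b_j\in\{-1,1\}$, and equation $j$ has a positive integer weight $w_j$. With $W=\sum_jw_j$, one asks for an assignment satisfying equations of total weight at least $W/2+k$. The weight satisfied by $x$ is $(W+f(x))/2$, where $f=\sum_jw_jb_j\chi_{I_j}$.

Suppose that each variable appears in at most $\rho$ equations. By Theorem \ref{thm:ball}, the weight satisfied by a random assignment is within $k$ of any given number with probability at most $18(k+32\rho)/\sqrt m$. If all $|I_j|$ are odd, then $f(-x)=-f(x)$, and so a random assignment solves the instance with probability at least
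$$\frac12-\frac{9(k+32\rho)}{\sqrt m},$$
whatever the weights and the lengths of the equations. The parity assumption cannot be dropped. If one summand of (\ref{eq:B}) is given a very large weight, then only a $1/D$ fraction of the assignments satisfy more than half of the total weight.

\section{Further Research}

Besides Conjecture \ref{conj}, it remains open to determine $p(m,\rho)$ exactly for $\rho\ge2$ and large $m$, and to find the best asymptotic constant in Theorem \ref{thm:ball}. One may also ask whether an $O_\rho(m^{-1/2})$ bound holds when the characters are replaced by arbitrary pairwise independent balanced $\{-1,1\}$-valued functions such that each variable influences at most $\rho$ of them.

\end{document}
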